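\documentclass[11pt,a4paper]{article}

\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.55cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lip}{\mathfrak{L}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\avg}[1]{\langle #1\rangle}

\begin{document}

\title{Sharp Dimension Thresholds for Time-Uniform Trajectory Approximation of Random Dynamical Systems with Dependent Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random dynamical systems in dimension $d$ are considered whose trajectories approach one another in $p$-th mean at an exponential rate $\lambda$, whose Lipschitz constants grow at rate at most $L$, and whose inputs are stationary but arbitrarily dependent. The question is whether this contraction on average lets a recurrent neural network follow the system for all time. The answer depends on the dimension, through two sharp thresholds. Accurate approximation of the one-step map guarantees time-uniform trajectory approximation throughout the class if and only if $\lambda L^{d-p}<1$. A stationary limit, and some time-uniformly accurate network, exist throughout the class if and only if $\lambda L^{d-1-p}<1$. In particular, mean-square contraction suffices in dimensions up to three, and does not suffice in dimension four.
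\end{abstract}

\section{Introduction}

A recurrent neural network (RNN) that reproduces one step of a dynamical system accurately need not reproduce its trajectories for long, because each error is fed back. Approximation over an infinite horizon is therefore usually derived from some property that makes the system forget. In the deterministic setting this is fading memory or incremental stability \cite{Matthews,GrigoryevaOrtega,HansonRaginsky}. With stationary random inputs, $p$-integrable functions of the input history can be approximated \cite{GononOrtega}. That result applies to a state-space model once its state is known to settle down to such a function; see \cite{OrtegaRossmannek} for the related solution theory.

Bishop \cite{Bishop} proposed a condition stated directly on the model. Two trajectories, started at any two fixed points and driven by the same inputs, should approach each other exponentially fast in $p$-th mean. A distinctive feature of the proposal is that the inputs need only be stationary.

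For independent inputs this is geometric moment contraction, and it yields a stationary limit in every dimension \cite{WuShao}; see also \cite{DiaconisFreedman}. The current state is then independent of the maps still to come, so a bound for fixed starting points applies to it. With dependent inputs the current state may be one of the rare points that the coming maps fail to contract. The established theory avoids this by assuming more. Elton \cite{Elton} assumes that the Lipschitz constant of the composed map decays; see \cite{GyorfiLovasRasonyi,Figliaggi} for recent work on stationary Lipschitz iterations. Debaly and Truquet \cite{DebalyTruquet} assume contraction conditionally on the past, or on a strictly exogenous process.

Here we ask \textbf{in which dimensions contraction on average is enough}. Let $d$ be the dimension, $p$ the moment, $\lambda<1$ the rate of contraction, and $L>1$ the growth rate of the Lipschitz constants. (Elton's theorem is the case $L<1$.) There are three regimes.
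\begin{center}
\begin{tabular}{ll}
$\lambda L^{d-p}<1$ & Every accurate enough approximation of the map works for all time.\\[2pt]
$\lambda L^{d-1-p}<1\le\lambda L^{d-p}$ & This can fail, but a network that stores recent inputs always works.\\[2pt]
$1\le\lambda L^{d-1-p}$ & There may be no limit law, and no network that works.
\end{tabular}
\end{center}
The positive results assume neither mixing nor conditional contraction. They cover systems with several non-anticipative stationary solutions, which the hypotheses of \cite{Elton,DebalyTruquet} exclude. The negative results show that Lemma~2 and Theorem~1 of \cite{Bishop}, which are stated in all dimensions, need a further hypothesis. That comparison is made precise in Section~\ref{sec:discussion}.

Several tools are borrowed. Passing from two-point moments to uniform bounds by an embedding theorem is classical for stochastic flows \cite{Kunita}, and it gives the first threshold. Gaining a dimension by working on well-chosen hypersurfaces is familiar in regularity theory \cite{Manfredi,BellaSchaffner}. The network that stores its inputs comes from \cite{Lo} and \cite[Appendix B]{Bishop}. The ingredients that appear to be new are the composition inequality of Lemma~\ref{lem:composition}, its use together with Tanny's zero--one law \cite{Tanny}, and the construction in Section~\ref{sec:counter}, which shows that the second threshold is exact.

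\section{Dynamical Systems with Dependent Inputs}

Let $\|\cdot\|$ be the maximum norm, or the induced operator norm, and put $\|\cdot\|_p:=\E[\|\cdot\|^p]^{1/p}$ with $p\ge1$. The choice of norm does not affect the exponential rates below. Unless stated otherwise $\X=[-2,2]^d$. We write $\e=(1,0,\ldots,0)$, $|A|$ for Lebesgue measure, and $C$ for finite constants that may change from line to line.

For a Lipschitz map $G$ on $\X$, let $\Lip(G)$ be its Lipschitz constant, $\avg{G}$ its average over $\X$, and
\[
\En_q(G):=\Big(\int_\X\|DG(x)\|^q\,dx\Big)^{1/q}.
\]
We use two standard inequalities for a Lipschitz function $g$ on a cube $Q\subset\R^m$ and $q\ge1$ \cite[Chapter 7]{GilbargTrudinger}. Poincar\'e's inequality is $\int_Q|g|^q\le C\int_Q\|Dg\|^q$ when $g$ has mean zero. Morrey's inequality is $\sup_Q|g|^q\le C\int_Q(|g|^q+\|Dg\|^q)$ when $q>m$ or $m=1$.

\subsection{Contraction on Average and Lipschitz Growth}

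Let $\{U_t\,|\,t\in\mathbb{Z}\}$ be a stationary process in a Borel set $\U\subseteq\R^{d_u}$. Let $f:\X\times\U\to\X$ be measurable, and Lipschitz in its first argument for each input. We call this pair a \emph{system}. With composition written as multiplication, put
\[
F_t:=f(\cdot,U_t),\qquad F_{t,s}:=F_t\cdots F_{s+1},\qquad X_t^x:=F_{t,0}(x),\qquad G_n:=F_{0,-n}.
\]
The backward composition $G_n$ has the law of $F_{n,0}$, and $G_{n+1}=G_nF_{-n}$.

The system is \emph{$p$-contractive at rate $\lambda\in(0,1)$} if for each $\mu>\lambda$ there is a $C$ with
\begin{equation}\label{eq:contr}
\E\big[\|X_t^x-X_t^y\|^p\big]\le C\mu^t\|x-y\|^p\qquad\text{for all }x,y\in\X,\ t\ge0.
\end{equation}
It has \emph{growth at most $L$} if
\begin{equation}\label{eq:growth}
\E[\log^+\Lip(F_1)]<\infty\qquad\text{and}\qquad\lim_{t\to\infty}\Lip(F_{t,0})^{1/t}\le L\quad\text{almost surely}.
\end{equation}
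This holds, for instance, if every map is $L$-Lipschitz. The class of systems satisfying both conditions is denoted by $\mathcal{S}(d,p,\lambda,L)$.

The following facts are known. They are often stated for ergodic sequences, and the general case follows by ergodic decomposition.

\begin{lemma}\label{lem:known}
(a) \cite{Kingman,Elton} If $\E[\log^+\Lip(F_1)]<\infty$, then almost surely $\Lip(F_{n,0})^{1/n}$ and $\Lip(G_n)^{1/n}$ converge to the same limit, and $\log^+\Lip(F_{-n})=o(n)$.

(b) \cite{Tanny,OBrien} If $\{Y_n\}$ is a stationary sequence in $[0,\infty)$, then $\limsup_nY_n/n\in\{0,\infty\}$ almost surely.
\end{lemma}

\subsection{Example: A Repeller That Averages Do Not See}\label{sec:repeller}

All of our examples use a randomly moving frame. Let $\{T_t\}$ be a stationary ergodic sequence of Lipschitz maps $\R^d\to[-1,1]^d$. Independently, let $\{\xi_t\}$ be independent and uniform on $[-1,1]^d$. Define
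\begin{equation}\label{eq:frame}
F_t(x):=T_t(x-\xi_{t-1})+\xi_t.
\end{equation}
The input $U_t$ consists of the parameters of $T_t$ and the pair $(\xi_{t-1},\xi_t)$. It is ergodic when the parameters are. The translations cancel under composition, so
\[
X_t^x=Z_t+\xi_t,\qquad Z_t:=T_{t,0}(x-\xi_0),\qquad T_{t,s}:=T_t\cdots T_{s+1}.
\]

\begin{lemma}\label{lem:frame}
For the system \eqref{eq:frame} and all $x,y\in\R^d$,
\[
\E\big[\|X_t^x-X_t^y\|^p\big]\le\|x-y\|^p\sup_{w\in\R^d}\E\big[\|DT_{t,0}(w-\xi_0)\|^p\big].
\]
\end{lemma}

\begin{proof}
By the theorems of Rademacher and Fubini, $T_{t,0}$ is almost surely differentiable at almost every point of the segment from $x-\xi_0$ to $y-\xi_0$. Integrate along this segment and use Jensen's inequality.
\end{proof}

Now let $p<d$ and $L>1$. Let $\{\rho_t\}$ be independent and uniform on $[0,1]$, and take
\begin{equation}\label{eq:repeller}
T_t(x)=\min\{L\|x\|,\rho_t\}\,\e,\qquad\text{so that}\qquad
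T_{t,0}(x)=\min\Big\{L^t\|x\|,\ \min_{0\le i<t}L^i\rho_{t-i}\Big\}\,\e.
\end{equation}
The map $T_{t,0}$ is $L^t$-Lipschitz and is constant on $\{\|x\|\ge L^{-t}\}$. The supremum in Lemma~\ref{lem:frame} is thus at most $L^{pt}L^{-dt}$, and the system lies in $\mathcal{S}(d,p,L^{p-d},L)$. Nevertheless $X_t=\xi_t$ is a stationary solution that repels its neighbours. No fixed starting point finds it, so \eqref{eq:contr} does not detect it.

\section{Recurrent Neural Networks}

Let $\sigma(\cdot)=\max\{\cdot,0\}$, applied to each component. By an RNN we mean a recursion
\begin{equation}\label{eq:rnn}
H_t=g(H_{t-1},U_t),\qquad \widehat X_t=o(H_t),
\end{equation}
where $g$ and $o$ are finite feedforward networks with activation $\sigma$. This includes the architectures of \cite{Bishop}, and the networks we construct are of the forms used there. Every continuous piecewise affine map with finitely many pieces is such a feedforward network \cite{Arora}. Our lower bounds use only that $g$ and $o$ are Lipschitz, so they hold for every Lipschitz activation.

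\subsection{State Recursion versus Memorisation}

A \emph{state recursion} has the form $\widehat X_t=\widehat f(\widehat X_{t-1},U_t)$ with $\widehat X_0=X_0$. A \emph{memorising} network uses its feedback only for storage. Below, $X_0$ is any initial state independent of the inputs, and $X_t=F_{t,0}(X_0)$. We consider three properties of a system.
\begin{itemize}
\item[(R)] \emph{Robustness of state recursion.} For each $\epsilon>0$ there is a $\delta>0$ such that $\sup_t\|\widehat X_t-X_t\|_p\le\epsilon$ for every $X_0$ and every measurable $\widehat f:\X\times\U\to\X$ with
\begin{equation}\label{eq:maperror}
\Big\|\sup_{x\in\X}\|\widehat f(x,U_0)-f(x,U_0)\|\Big\|_p\le\delta.
\end{equation}
\item[(S)] \emph{Stationary limit.} There is a random variable $X_\infty$ such that, for each $x$, $G_n(x)\to X_\infty$ almost surely.
\item[(A)] \emph{Approximability.} For each $X_0$ and $\epsilon>0$ there is an RNN, with $H_0$ a function of $X_0$, such that $\sup_t\|\widehat X_t-X_t\|_p\le\epsilon$.
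\end{itemize}
Under (S), the shifts of $X_\infty$ form a stationary solution, and $X_t^x$ converges in law to $X_\infty$. The next lemma collects routine arguments.

\begin{lemma}\label{lem:networks}
(a) If $\diam G_n(\X)\to0$ almost surely, then (S) and (R) hold.

(b) Property (R) implies (A), with a state recursion.

(c) If \eqref{eq:contr} holds and $G_n(0)$ converges in $p$-th mean, then (A) holds, with a memorising network. This part also holds for $\X=\R^d$ if $X_0$ and each $G_n(0)$ have finite $p$-th moments.
\end{lemma}

\begin{proof}
(a) The compact sets $G_n(\X)$ are nested, which gives (S). Put $\delta_i=\sup_x\|\widehat f(x,U_i)-f(x,U_i)\|$. Fix $n$ and let $s=\max\{t-n,0\}$. Telescoping $\widehat X_t-F_{t,s}(\widehat X_s)$ gives
\[
\|\widehat X_t-X_t\|\le\mathbf{1}_{\{t>n\}}\diam F_{t,t-n}(\X)+\sum_{i=s+1}^t\min\{4,\Lip(F_{t,i})\,\delta_i\}.
\]
By stationarity and \eqref{eq:maperror}, for any $M>0$,
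\[
\sup_t\|\widehat X_t-X_t\|_p\le\|\diam G_n(\X)\|_p+nM\delta+4\sum_{i<n}\Prob(\Lip(G_i)>M)^{1/p}.
\]
Choose $n$, then $M$, then $\delta$.

(b) Apply Lusin's theorem to $u\mapsto f(\cdot,u)$, a measurable map into the continuous functions on $\X$. There is a compact $\U_0\subseteq\U$, of probability as close to one as we wish, with $f$ continuous on $\X\times\U_0$. Approximate $f$ uniformly there by a network, and clip the output to $\X$. This achieves \eqref{eq:maperror}.

(c) If $n$ is large, then for all $t\ge n$,
\[
\|X_t-F_{t,t-n}(0)\|_p\le\|X_t-X_t^0\|_p+\|G_t(0)-G_n(0)\|_p\le\epsilon/2.
\]
One layer with feedback to itself maintains exactly the state
\[
H_t=\big(\sigma(n-t),\ \sigma(\pm X_0),\ \sigma(\pm U_t),\ldots,\sigma(\pm U_{t-n+1})\big),
\]
where inputs with index at most $0$ are replaced by zero. There is a Borel map $\Phi$ with $\Phi(H_t)=X_t$ for $t<n$ and $\Phi(H_t)=F_{t,t-n}(0)$ for $t\ge n$. The law of $H_t$ is the same for all $t\ge n$. It therefore suffices to approximate $\Phi$ within $\epsilon/2$ in the $p$-norm of the finite measure $\sum_{t\le n}\mathrm{Law}(H_t)$. Compactly supported continuous piecewise affine maps are dense for that norm.
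\end{proof}

\section{Sharp Thresholds for Time-Uniform Trajectory Approximation}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let $d\ge1$, $p\ge1$, $\lambda\in(0,1)$ and $L\in(1,\infty)$.
\begin{itemize}
\item[(i)] Every system in $\mathcal{S}(d,p,\lambda,L)$ has property (R) if and only if $\lambda L^{d-p}<1$.
\item[(ii)] If $\lambda L^{d-1-p}<1$, then every system in $\mathcal{S}(d,p,\lambda,L)$ has properties (S) and (A).
\item[(iii)] If $\lambda L^{d-1-p}\ge1$, then some system in $\mathcal{S}(d,p,\lambda,L)$ has neither. It has a continuous $f$, $L$-Lipschitz maps and bounded ergodic inputs. For every $x\in\X$ the law of $X_t^x$ fails to converge, and
\begin{equation}\label{eq:lower}
\limsup_{t\to\infty}\E\big[\|\widehat X_t-X_t^x\|\big]\ge\frac1{12}
\end{equation}
for every recursion \eqref{eq:rnn} with $g,o$ Lipschitz and $H_0$ independent of the inputs.
\end{itemize}
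\end{theorem}

The idea behind (ii) is as follows. Contraction on average makes $G_n$ nearly constant outside a small exceptional set. The danger is that the earlier map $F_{-n}$ sends most of $\X$ into that set, so that $G_{n+1}$ is nearly a different constant. Below the second threshold the exceptional set misses most coordinate hyperplanes. The image of $F_{-n}$ crosses many of these, unless it is tiny, and a tiny image helps convergence. The next lemma makes the first part of this argument quantitative. Its bound does not involve $\Lip(G)$.

\begin{lemma}\label{lem:composition}
Let $q\ge1$ and $q>d-1$. Let $F:\X\to\X$ and $G:\X\to\R^d$ be Lipschitz, with $K=\Lip(F)$ and $\Delta=\diam F(\X)>0$. Then, with $C=C(d,q)$,
\[
\|\avg{GF}-\avg{G}\|\le C\Delta^{-1/q}\,\En_q(G)+C(K/\Delta)^{d+1}\,\En_q(GF).
\]
\end{lemma}

\begin{proof}
We may assume $\En_q(G)>0$. Choose a coordinate $F^i$ whose range is an interval of length $\Delta$. For $\tau\in[-2,2]$ let
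\[
M(\tau):=\max\{\|G(x)-\avg{G}\|\,:\,x\in\X,\ x_i=\tau\}.
\]
This function is continuous. Apply Morrey's inequality on the $(d-1)$-dimensional slices (nothing is needed if $d=1$), integrate in $\tau$, and apply Poincar\'e's inequality on $\X$. The result is $\int M^q\,d\tau\le C_1\En_q(G)^q$. Put $h=(2C_1/\Delta)^{1/q}\En_q(G)$. The relatively open set $B=\{M>h\}$ then has $|B|\le\Delta/2$.

We claim that $A=\{x\in\X:F^i(x)\notin B\}$ satisfies
\begin{equation}\label{eq:volume}
|A|\ge C^{-1}(\Delta/K)^{d+1}.
\end{equation}
Let $w(x)=|[-2,F^i(x)]\setminus B|$. This function is $K$-Lipschitz, is locally constant outside $A$, and has oscillation at least $\Delta/2$. At some point $|w-\avg{w}|\ge\Delta/4$. Hence $|w-\avg{w}|\ge\Delta/8$ on a ball of radius $\Delta/(8K)\le1/2$ in $\X$. Poincar\'e's inequality with exponent one gives
\[
\frac\Delta8\Big(\frac{\Delta}{8K}\Big)^d\le\int_\X|w-\avg{w}|\le C\int_\X\|Dw\|\le CK|A|,
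\]
which is \eqref{eq:volume}.

On $A$ we have $\|GF-\avg{G}\|\le h$. Averaging the triangle inequality over $A$ gives
\[
\|\avg{GF}-\avg{G}\|\le h+\frac1{|A|}\int_\X\|GF-\avg{GF}\|\le h+\frac{C}{|A|}\En_q(GF).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i) and (ii)]
Fix $\mu\in(\lambda,1)$. Fatou's lemma, applied to difference quotients in \eqref{eq:contr}, gives $\E[\En_p(G_n)^p]\le C\mu^n$. Jensen's inequality gives $\E[\|G_n(x)-\avg{G_n}\|^p]\le C\mu^n$. Since $\mu$ is arbitrary, the Borel--Cantelli lemma shows that, for each $x$, almost surely,
\begin{equation}\label{eq:energy}
\limsup_n\En_p(G_n)^{p/n}\le\lambda,\qquad G_n(x)-\avg{G_n}\to0.
\end{equation}
For $q\ge p$ we have $\En_q(G_n)^q\le\Lip(G_n)^{q-p}\En_p(G_n)^p$. By Lemma~\ref{lem:known}(a),
\begin{equation}\label{eq:energyq}
\limsup_n\En_q(G_n)^{q/n}\le\lambda L^{q-p}\qquad\text{almost surely}.
\end{equation}
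If $\lambda L^{m-p}<1$ for some $m$, we can choose $q\ge p$ with $q>m$ and $\lambda L^{q-p}<1$. Indeed, take $q=p$ if $p>m$, and $q$ slightly above $m$ otherwise. For this $q$, $\En_q(G_n)$ decays exponentially.

\textbf{Sufficiency in (i)}: Take $m=d$. The inequalities of Morrey and Poincar\'e give $\diam G_n(\X)\le C\En_q(G_n)\to0$. Lemma~\ref{lem:networks}(a) applies.

\textbf{Necessity in (i)}: If $\lambda L^{d-p}\ge1$, then $p<d$ and the system \eqref{eq:frame}, \eqref{eq:repeller} belongs to the class. For $\delta>0$ define $\widehat f$ by \eqref{eq:frame} with
\begin{equation}\label{eq:trap}
\widehat T_t(x)=\min\{\sigma(L\|x\|-\delta),\rho_t\}\,\e.
\end{equation}
This is a network, and it is uniformly within $\delta$ of $f$. Almost surely $\rho_s\le\delta/L$ for some $s\ge1$, and then $\widehat X_t=\xi_t$ for all $t>s$. For the true system, \eqref{eq:repeller} gives
\[
\Prob(\|X_t^x-\xi_t\|\ge1/2)\longrightarrow\gamma:=\prod_{i\ge0}(1-L^{-i}/2)>0.
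\]
Thus $\liminf_t\E[\|\widehat X_t-X_t^x\|]\ge\gamma/2$ for every $\delta>0$, and (R) fails.

\textbf{Part (ii)}: Take $m=d-1$. By \eqref{eq:energy}, (S) follows if $\avg{G_n}$ converges almost surely. Let $\Delta_n=\diam F_{-n}(\X)$. If some $\Delta_n$ vanishes, then $G_{n+1},G_{n+2},\ldots$ are all the same constant map. For the remaining outcomes, apply Lemma~\ref{lem:known}(b) to the stationary sequence $Y_n=\log^+(1/\Delta_n)$, defined as $0$ when $\Delta_n=0$. There are two cases.

Suppose $\limsup Y_n/n=\infty$. Since $\Lip(G_n)$ grows at most exponentially, the bound $\diam G_{n+1}(\X)\le\Lip(G_n)\Delta_n$ tends to zero along a subsequence. The nested sets $G_n(\X)$ shrink to a point, and $\avg{G_n}$ converges to it.

Suppose $Y_n=o(n)$. Then $1/\Delta_n$ and $\Lip(F_{-n})$ are both at most $e^{o(n)}$. Lemma~\ref{lem:composition} gives
\[
\|\avg{G_{n+1}}-\avg{G_n}\|\le e^{o(n)}\big(\En_q(G_n)+\En_q(G_{n+1})\big),
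\]
which is summable.

This proves (S). Bounded convergence and Lemma~\ref{lem:networks}(c) give (A).
\end{proof}

\subsection{Example: A Contractive System That No Network Can Follow}\label{sec:counter}

This example proves Theorem~\ref{thm:main}(iii). Its hypothesis forces $d-1>p$. At rare times the system is pinched into a thin tube around the first coordinate axis. While pinched, it is dragged towards $\e$ or $-\e$. Pinches occur on infinitely many time scales, and the oldest one still in force decides the position. Only a tube of radius roughly $L^{-t}$ fails to synchronise by time $t$. Its volume is about $L^{-(d-1)t}$, which accounts for the exponent.

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
\textbf{The maps}: Write $x=(z,y)\in\R\times\R^{d-1}$. Put $r=\|y\|$ and $a_\beta=\|x-\beta\e\|$ for $\beta=\pm1$. For $c\in[-1,1]$ and $\rho\in[0,1]$ define $T^{c,\rho}(x)=(z',r',0,\ldots,0)$ by
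\begin{equation}\label{eq:maps}
z'=\max\big\{1-La_{1},\ \min\{c,\ La_{-1}-1\}\big\},\qquad r'=\min\{Lr,\rho\}.
\end{equation}
This map is $L$-Lipschitz, takes values in $[-1,1]^d$, and fixes $\e$ and $-\e$. For both signs,
\begin{equation}\label{eq:onestep}
1+\beta z'\ge\min\{1+\beta c,\ La_{-\beta}\},\qquad a_{-\beta}\ge\max\{1+\beta z,\ r\}.
\end{equation}
We use $T_t=T^{c_t,\rho_t}$ in \eqref{eq:frame}. Let $z_t,r_t$ be the values of $z,r$ along an orbit $Z_t=T_t(Z_{t-1})$. By induction, for $0\le s<t$,
\begin{align}
r_t&=\min\Big\{L^{t-s}r_s,\ \min_{s<i\le t}L^{t-i}\rho_i\Big\},\label{eq:r}\\
1-|z_t|&\ge\min\Big\{L^{t-s}r_s,\ \min_{s<i\le t}L^{t-i}(1-|c_i|)\Big\}.\label{eq:z}
\end{align}

\textbf{The schedule}: Fix an integer $k$ with $L^k\ge2$. Define words in letters $\mathtt{P}_j$ (pinches) and $\mathtt{D}_j$ (drags), read forward in time, by
\[
W_0=\mathtt{P}_0,\qquad W_j=\mathtt{P}_j\,(\mathtt{D}_j^{\,k}\,W_{j-1})^{m_j},\qquad m_j=\lceil2^jL^{dn_{j-1}}\rceil.
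\]
Here $n_j$ is the length of $W_j$, so $n_0=1$ and $n_j=1+m_j(k+n_{j-1})$. Set $n_{-1}=1$. Note that
\begin{equation}\label{eq:scales}
n_j\ge2^jn_{j-1},\qquad\sum_{j\ge1}L^{dn_{j-1}}/n_j\le1.
\end{equation}
The proportions $(1+km_j)/n_j$ of letters added at stage $j$ are summable. The rank-one cutting and stacking construction \cite{Ferenczi} therefore gives a stationary ergodic sequence of letters built from these words.

Call an occurrence of $W_j$ a \emph{$j$-block}. Each $\mathtt{P}_j$ begins a $j$-block, and each $j$-block lies in a $(j+1)$-block. Two blocks are nested or disjoint, and at most $k$ drags occur in a row. A given time lies in a $j$-block with probability tending to one. If it does, its position in the block is uniform. In particular, it carries $\mathtt{P}_j$ with probability at most $1/n_j$.

Independently of the letters, let $\{\eta_t\}$ be independent and uniform on $[0,1]$. Put $\beta_j=(-1)^j$, and set
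\[
(c_t,\rho_t)=\begin{cases}
\big(0,\ L^{-(1+\eta_t)(n_j-1)/2}\big)&\text{if the letter at }t\text{ is }\mathtt{P}_j,\\[2pt]
\big(\beta_j(1-L^{-n_{j-1}}),\ 1\big)&\text{if the letter at }t\text{ is }\mathtt{D}_j.
\end{cases}
\]
Say that $\mathtt{P}_j$ at time $i$ \emph{expires} at $i+(1+\eta_i)(n_j-1)/2$, and that $\mathtt{D}_j$ at time $i$ expires at $i+n_{j-1}$. From then on, its terms in \eqref{eq:r} and \eqref{eq:z} are at least one. A pinch expires between the middle and the last time of its block. A drag expires by the last time of the block that follows its run. Hence \eqref{eq:z} has the following consequence.
\begin{itemize}
\item[($*$)] Let a $j$-block, $j\ge1$, begin at $l\ge1$. Let $i$ be either $l$ or the last time of one of its $(j-1)$-blocks. If $L^{i-l+1}r_{l-1}\ge1$, then $z_i=0$.
\end{itemize}

\textbf{Contraction}: Fix $t$. Let $J$ be the largest $j$ such that $\mathtt{P}_j$ occurs in $[1,t]$, with $J=0$ if there is none. Put $m=t-k-n_{J-1}$. We claim that, if $m\ge1$, then $T_{t,0}$ is constant on $\{r\ge L^{-m}\}$.

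Let $r_0\ge L^{-m}$. By \eqref{eq:r}, $r_i$ does not depend on the starting point when $i\ge m$. So it suffices to find $i\in[m,t]$, determined by the letters, with $z_i=0$.

Suppose first that no block of level at least one begins in $[1,m]$ and contains $m$. Then all pinches in $[1,m]$ have expired by $m$, so $r_m=1$. The next pinch occurs at some $i\le m+k+1\le t$. There $r_{i-1}=1$ and $c_i=0$, so $z_i=0$.

Otherwise take the largest such block, of level $j\le J$ and beginning at $l$. By maximality, every block beginning in $[1,l-1]$ has ended by $l-1$. Thus $r_{l-1}\ge L^{l-1-m}$. Let $i\ge m$ be the first time at which one of its $(j-1)$-blocks ends. Then $i\le m+k+n_{j-1}\le t$, and ($*$) gives $z_i=0$. The claim follows.

For any $w$, the conditional probability, given the maps, that $w-\xi_0$ lies in $\{r\le L^{-m}\}$ is at most $L^{-(d-1)m}$. This number is at least one when $m<1$. Also $\Prob(J=j)\le t/n_j$ for $j\ge1$. By \eqref{eq:scales},
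\begin{equation}\label{eq:rate}
\E\big[\|DT_{t,0}(w-\xi_0)\|^p\big]\le L^{pt}\,\E\big[L^{-(d-1)m}\big]\le C(1+t)\,L^{(p-d+1)t}.
\end{equation}
Since $L^{p-d+1}\le\lambda$, Lemma~\ref{lem:frame} places the system in $\mathcal{S}(d,p,\lambda,L)$.

\textbf{Position inside a block}: Let a $j$-block, $j\ge1$, begin at $l\ge1$ with $r_{l-1}=1$. Let $t$ lie in one of its $(j-1)$-blocks, whose last time is $t^*$. If the pinch at $l$ expires no earlier than $t^*$, then
\begin{equation}\label{eq:display}
\|Z_t-\beta_j\e\|\le L^{t-t^*}.
\end{equation}
To see this, consider the $k$ drags preceding the $(j-1)$-block. The last is at $i=t^*-n_{j-1}$. By ($*$), $z=0$ just before the first. Applying \eqref{eq:onestep} $k$ times gives
\[
1+\beta_jz_i\ge\min\{2-L^{i-t^*},L^k\}=2-L^{i-t^*}.
\]
Also $r_i\le L^{i-l}\rho_l\le L^{i-t^*}$. Hence $\|Z_i-\beta_j\e\|\le L^{i-t^*}$. The later maps are $L$-Lipschitz and fix $\beta_j\e$, which proves \eqref{eq:display}.

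\textbf{No limit law}: Fix $x$, so that $Z_0=x-\xi_0$ and $r_0>0$ almost surely. Let $t_j=jn_j$. With probability tending to one, the following all hold:
\begin{itemize}
\item no pinch of level above $j$ occurs in $[1,t_j]$, by \eqref{eq:scales};
\item $t_j$ lies in blocks $B_{j-2}\subset B_{j-1}\subset B_j$ of the indicated levels;
\item $L^{l-1}r_0\ge1$, where $l>(j-1)n_j$ is the first time of $B_j$.
\end{itemize}
On this event all pinches in $[1,l-1]$ have expired by $l-1$, so $r_{l-1}=1$.

Let $\pi,\pi'\in[0,1]$ be the relative positions of $t_j$ in $B_j$ and $B_{j-1}$, and let $\eta=\eta_l$. The triple $(\pi,\pi',\eta)$ converges in law to three independent uniform variables. The distance from $t_j$ to the end of $B_{j-2}$ tends to infinity in probability. Fix $\varepsilon>0$, take $j$ large, and recall that $n_{j-1}/n_j\to0$.

If $\pi<(1+\eta)/2-\varepsilon$, the pinch of $B_j$ outlasts $B_{j-1}$. Then \eqref{eq:display} applies to $B_j$.

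If $\pi>(1+\eta)/2+\varepsilon$, the pinch of $B_j$ has expired before $B_{j-1}$ begins. So have all the other pinches since time $1$, and $r=1$ just before $B_{j-1}$. If also $\pi'<1/2-\varepsilon$, the pinch of $B_{j-1}$ outlasts $B_{j-2}$. Then \eqref{eq:display} applies to $B_{j-1}$.

Let $\varepsilon\downarrow0$. Outside events of vanishing probability we obtain
\begin{equation}\label{eq:two}
Z_{t_j}=\begin{cases}
\phantom{-}\beta_j\e+o(1)&\text{if }\pi<(1+\eta)/2,\\
-\beta_j\e+o(1)&\text{if }\pi>(1+\eta)/2\text{ and }\pi'<1/2.
\end{cases}
\end{equation}
The first case has limiting probability $3/4$. As $|z_t|\le1$, this gives $\liminf_j\beta_j\E[z_{t_j}]\ge1/2$. The mean of the first coordinate of $X_t^x$ equals $\E[z_t]$, so it does not converge. Since $\X$ is bounded, neither does the law of $X_t^x$.

\textbf{No approximating network}: It remains to specify how the input encodes $\rho_t$. Put $\theta_t=L^{-(n_j-1)/2}$ at a letter $\mathtt{P}_j$, and $\theta_t=1$ at a drag. Choose a continuous function $N$ on $(0,1]$ with
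\[
N\big(L^{-(n_j-1)/2}\big)=N_j:=(j+1)^{n_j},\qquad j\ge0.
\]
Let $\{V_t\}$ be independent and uniform on $[0,1]$, and independent of the letters and the frame. Set
\[
U_t=(c_t,\theta_t,V_t,\xi_{t-1},\xi_t),\qquad\eta_t=2\operatorname{dist}(N(\theta_t)V_t,\mathbb{Z}),\qquad\rho_t=\theta_t^{1+\eta_t}.
\]
Given the letters, the $\eta_t$ are independent and uniform, as required. Since $\rho_t\le\theta_t$, the formula for $\rho_t$ extends continuously to $\theta_t=0$. Thus $f$ is continuous on a compact box, and the inputs are bounded and ergodic.

When $t_j$ lies in a $j$-block beginning at $l$, redraw $V_l$ uniformly from the interval $[i/N_j,(i+1)/N_j)$ that contains it. Change nothing else, including $H_0$, and mark the resulting quantities with a dagger. The new input sequence has the same law as the old one. Given the letters, $\eta$ and $\eta^\dagger$ are independent and uniform.

By \eqref{eq:two}, $Z_{t_j}$ and $Z_{t_j}^\dagger$ are near opposite points $\pm\e$ whenever $\pi'<1/2$ and $\pi$ lies between $(1+\eta)/2$ and $(1+\eta^\dagger)/2$. This event has limiting probability $\frac14\E|\eta-\eta^\dagger|=\frac1{12}$. Therefore
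\[
\liminf_j\E\big[\|X_{t_j}-X_{t_j}^\dagger\|\big]\ge1/6.
\]
On the other hand, let $K\ge1$ bound the Lipschitz constants of $g$ and $o$. One input has moved by at most $1/N_j$, fewer than $n_j$ steps before $t_j$. Hence
\[
\|\widehat X_{t_j}-\widehat X_{t_j}^\dagger\|\le K^{n_j+1}/(j+1)^{n_j}\longrightarrow0.
\]
The pairs $(X_{t_j},\widehat X_{t_j})$ and $(X_{t_j}^\dagger,\widehat X_{t_j}^\dagger)$ have the same law. The triangle inequality now gives \eqref{eq:lower}.
\end{proof}

If $\rho_t$ is instead supplied directly as an input, then $f$ is itself a small network with activation $\sigma$, by \eqref{eq:maps}. So an RNN with ergodic inputs can contract on average and still have no limit law.

\subsection{Generalisations to Unrestricted Growth and Non-Compact Domains}

Without the growth condition \eqref{eq:growth}, the middle regime disappears.

\begin{theorem}\label{thm:unrestricted}
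Let $d\ge1$, $p\ge1$ and $\lambda\in(0,1)$. If $p>d$ or $d=1$, then every system that is $p$-contractive at rate $\lambda$ has properties (R), (S) and (A). Otherwise some such system, with bounded ergodic inputs, has none of them, and its trajectories do not converge in law.
\end{theorem}

On the whole space the second threshold is unchanged, provided the tails of the state are controlled.

\begin{corollary}\label{cor:noncompact}
Let $\X=\R^d$. Assume \eqref{eq:contr} and \eqref{eq:growth} with $L>1$ and $\lambda L^{d-1-p}<1$, and assume $\{\|X_t^0\|^p\,|\,t\ge0\}$ is uniformly integrable. Then $G_n(x)$ converges in $p$-th mean to a limit that does not depend on $x$, and (A) holds for initial states with a finite $p$-th moment. Both conclusions can fail if $\lambda L^{d-1-p}\ge1$.
\end{corollary}

The proofs are in Appendices \ref{app:unrestricted} and \ref{app:noncompact}.

\section{Discussion}\label{sec:discussion}

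The contraction hypothesis in \cite{Bishop} compares two times. It asks, for some $\mu<1$, that
\begin{equation}\label{eq:twotime}
\E\big[\|X_t^x-X_t^y\|^p\big]\le C\mu^{t-s}\,\E\big[\|X_s^x-X_s^y\|^p\big],\qquad t>s\ge0.
\end{equation}
Our positive results use only $s=0$. The negative results carry over to \eqref{eq:twotime} at the cost of ergodicity, which \cite{Bishop} does not assume. Take any of our examples and any $\mu\in(\lambda,1)$. Toss an independent fair coin once, and record it in an extra input coordinate. On heads, replace every map by $x\mapsto\mu^{1/p}x$. The new system is stationary, and
\[
\tfrac12\mu^t\|x-y\|^p\le\E\big[\|X_t^x-X_t^y\|^p\big]\le C\mu^t\|x-y\|^p.
\]
So \eqref{eq:twotime} holds, while each failure persists on tails.

Consequently \cite[Lemma 2]{Bishop} is false in general. So is \cite[Theorem 1]{Bishop}, provided the initial hidden state is independent of the inputs, as it is in the proof given there. That proof applies the contraction bound at random points correlated with later maps. It also deduces contraction of the network from a comparison of Lipschitz constants. The networks \eqref{eq:trap} have arbitrarily small map error and Lipschitz constants no larger than those of the true maps, and they still fail. Theorems~\ref{thm:main} and \ref{thm:unrestricted} recover the stationary limit and the approximation property in the full range of parameters where they hold.

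For mean-square error the conclusions are simple. Assume ergodic inputs and $\E[\log^+\Lip(F_1)]<\infty$, so that the growth is finite. In dimensions one and two, mean-square contraction lets one fit the one-step map, in the sense of \eqref{eq:maperror}, and iterate it. In dimension three this procedure can fail however accurate the fit, but memorisation succeeds. From dimension four onwards every network can fail. This gives one precise answer to the question, raised in \cite{Bishop}, of how the two feedback structures compare. In the middle regime we do not claim that every state recursion fails, only that its accuracy as a map guarantees nothing.

Two refinements remain open. The parameter $\lambda$ is an exponential rate, and \eqref{eq:rate} carries a factor $1+t$. We do not know whether a counterexample exists on the boundary $\lambda L^{d-1-p}=1$ if \eqref{eq:contr} is required with $\mu=\lambda$. Also, the first threshold is attained by $1$-dependent inputs, whereas the inputs of Section~\ref{sec:counter} are dependent on all time scales. A quantitative mixing assumption might move the second threshold.

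\appendix

\section{Proof of Theorem \ref{thm:unrestricted}}\label{app:unrestricted}

The estimate \eqref{eq:energy} did not use the growth condition. If $p>d$ or $d=1$, it gives $\diam G_n(\X)\le C\En_p(G_n)\to0$. Lemma~\ref{lem:networks} then gives all three properties.

Now let $d\ge2$ and $p\le d$. Keep the notation $a_{\pm1}=\|x\mp\e\|$, and put $a=\min\{a_1,a_{-1}\}$. We shall choose radii with $\phi_0=1$ and $0<\phi_{j+1}\le\phi_j/2$. For $j\ge0$ and $\beta=\pm1$ define $T^{j,\beta}(x)=z'\e$, where
\[
z'=\pm(1-a_{\pm1})\quad\text{if }a_{\pm1}\le\phi_{j+1},\qquad\qquad z'=\beta(1-\phi_j)\quad\text{if }a\ge\phi_j.
\]
On each of the two remaining shells, interpolate $z'$ affinely in $\log a$. The map is Lipschitz, and
\begin{equation}\label{eq:capacity}
\int_{\R^d}\|DT^{j,\beta}\|^p\le C\phi_{j+1}^d+C\Big(\log\frac{\phi_j}{\phi_{j+1}}\Big)^{-p}\int_{\phi_{j+1}}^{\phi_j}s^{d-1-p}\,ds.
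\end{equation}
The right side tends to zero as $\phi_{j+1}\to0$, because $p\le d$ and $d\ge2$. This is the usual proof that points have zero $p$-capacity.

The map $T^{j,\beta}$ sends $\{a\ge\phi_{j+1}\}$ into itself. On the complement it preserves the nearer of the points $\pm\e$ and the distance to it. It follows that, for $j<J$, we have $T^{J,\beta'}T^{j,\beta}=T^{J,\beta'}$, and that $T^{j,\beta}$ fixes $\pm(1-\phi_J)\e$.

Let $\zeta$ be a Haar-distributed $2$-adic integer, and let $j_t$ be the $2$-adic valuation of $t+\zeta$. This sequence is stationary and ergodic. Independently, let $\{V_t\}$ be independent and uniform on $[0,1]$, and put $N_j=(j+1)^{2^j}$. Set $b_t=(-1)^{j_t}$ if the fractional part of $N_{j_t}V_t$ is below $2/3$, and $b_t=-(-1)^{j_t}$ otherwise. Use $T_t=T^{j_t,b_t}$ in \eqref{eq:frame}, with input $(2^{-j_t},V_t,\xi_{t-1},\xi_t)$.

The maximum $J$ of $j_1,\ldots,j_t$ is attained at a single time $l$. We have $t-l<2^J$ and $t<2^{J+1}$. Also $T_{t,0}=T_{t,l}T_l$, and $\Lip(T_{t,l})$ is bounded by a constant $\Lambda_J$ depending only on $\phi_0,\ldots,\phi_J$. By \eqref{eq:capacity} we can choose the radii successively so that
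\[
\Lambda_J^p\int\|DT^{J,\pm1}\|^p\le\lambda^{2^{J+1}}\qquad\text{for all }J.
\]
Then $\int\|DT_{t,0}\|^p\le\lambda^t$, and Lemma~\ref{lem:frame} gives \eqref{eq:contr}.

Since $J\to\infty$, with probability tending to one $a\ge\phi_J$ at $Z_0$. In that case $Z_t=b_l(1-\phi_J)\e$. At $t=2^i$ we have $\Prob(J=i+n)=2^{-n-1}$ for $n\ge0$, and so $\E[b_l]=(-1)^i/9$. Thus the law of $X_t^x$ does not converge, and (S) fails.

Finally, redraw $V_l$ within its interval of length $1/N_J$, as in Section~\ref{sec:counter}. This reverses $b_l$ with probability $4/9$. It moves the output of a recursion \eqref{eq:rnn} with Lipschitz constants at most $K\ge1$ by at most $K^{2^J+1}/N_J\to0$. Hence $\liminf_t\E[\|\widehat X_t-X_t^x\|]\ge4/9$, and (A) fails. By Lemma~\ref{lem:networks}(b), so does (R). \qed

\section{Proof of Corollary \ref{cor:noncompact}}\label{app:noncompact}

The system of Section~\ref{sec:counter} is defined on $\R^d$, satisfies \eqref{eq:contr} there by Lemma~\ref{lem:frame}, and has bounded range. This proves the last assertion.

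For the rest it suffices to show that $G_n(0)$ is Cauchy in probability. Uniform integrability then gives convergence in $p$-th mean, \eqref{eq:contr} extends this to every $x$, and Lemma~\ref{lem:networks}(c) gives (A).

Write $Q_R=[-R,R]^d$. The argument for \eqref{eq:energy} and \eqref{eq:energyq} applies with the finite measure $(1+\|x\|)^{-d-1}dx$ in place of Lebesgue measure on the cube. So there is a $q\ge p$ with $q>d-1$ such that, almost surely, $\int_{Q_{R_n}}\|DG_n\|^q$ decays exponentially for every sequence $1\le R_n\le e^{o(n)}$. Likewise, the difference between $G_n(0)$ and the mean of $G_n$ over $Q_1$ tends to zero almost surely.

Define the stationary sequence
\[
Y_n=\sup\{y\ge0:\diam F_{-n}(Q_{e^y})\le e^{-y}\},\qquad\sup\emptyset=0.
\]
A finite positive supremum is attained. If some $Y_n$ is infinite, then $F_{-n}$ is constant and there is nothing to prove. Apply Lemma~\ref{lem:known}(b) with infinite values replaced by zero. Two cases remain.

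Suppose $Y_n=o(n)$. Put $R_n=e^{Y_n+1}$ and $R_n'=R_n(1+\Lip(F_{-n}))+\|F_{-n}(0)\|$. Both are $e^{o(n)}$, since $\|F_1(0)\|$ is integrable. Moreover
\[
F_{-n}(Q_{R_n})\subseteq Q_{R_n'},\qquad\diam F_{-n}(Q_{R_n})>1/R_n.
\]
Rescale both cubes to $[-2,2]^d$, which costs only powers of $R_n$ and $R_n'$. By Lemma~\ref{lem:composition}, the mean of $G_{n+1}$ over $Q_{R_n}$ is exponentially close to the mean of $G_n$ over $Q_{R_n'}$. By Poincar\'e's inequality, each is exponentially close to the corresponding mean over $Q_1$. The means over $Q_1$ therefore converge, and so does $G_n(0)$.

Now consider the event $E$ that all $Y_n$ are finite and $\limsup Y_n/n=\infty$. Fix an integer $b\ge1$. Almost surely on $E$ there is a first $N\ge b$ with $Y_N\ge N$ and $\Lip(G_N)e^{-Y_N}\le1/b$. For $m>N$,
\[
G_m(0)=G_NF_{-N}\big(F_{-N-1,-m}(0)\big).
\]
This is within $1/b$ of $G_{N+1}(0)$ unless $\|F_{-N-1,-m}(0)\|>e^N$. By a union bound over the values of $N$, the exception has probability at most
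\[
\sum_{n\ge b}e^{-pn}\sup_t\E[\|X_t^0\|^p]\le Ce^{-pb},
\]
uniformly in $m$. Hence
\[
\limsup_{m,m'\to\infty}\Prob\big(E\cap\{\|G_m(0)-G_{m'}(0)\|>2/b\}\big)\le2Ce^{-pb}.
\]
Letting $b\to\infty$ completes the proof. \qed

\end{document}
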